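\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{\emph{#1}}\\ $\lhd$~}{~$\rhd$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\sl Best constants in a modified logarithmic Sobolev inequality for centered log-concave measures in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I.~Gentil extended the modified logarithmic Sobolev inequality of Gentil, Guillin and Miclo to $\R^n$, for large entropy only and with constants depending on the measure. We determine how far this can be improved as $n\to\infty$. Let $\mu$ be proportional to $e^{-\Phi}$, with $\Phi$ convex, $\inf\Phi=0$ and barycenter $0$. Let $H$ be the sum of the positive part of the Legendre transform of $\Phi$ and the covariance form of $\mu$. The best $c$ such that $\Ent_\mu(e^g)\le\int H(c\nabla g)e^gd\mu$ for all these measures, with no restriction on the entropy, is equivalent to $n^{1/3}$. For even $\Phi$ it is equivalent to $(n/2)^{1/3}$. If moreover $\Phi(\lambda x)\le\lambda^p\Phi(x)$ for $0<\lambda\le1$ and a fixed $p>1$, the two values become $(n/p)^{1/(p+2)}$ and $(n/(2p))^{1/(p+2)}$. The lower bounds come from powers of the gauge of a slightly pinched cylinder.

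\begin{center}{\bf R\'esum\'e}\end{center}

Nous donnons, quand la dimension tend vers l'infini, un \'equivalent de la meilleure constante dans une in\'egalit\'e de Sobolev logarithmique modifi\'ee valable pour toutes les mesures log-concaves centr\'ees. Les minorations proviennent de cylindres l\'eg\`erement pinc\'es.
\end{abstract}

\section{Introduction}

A modified logarithmic Sobolev inequality bounds the entropy
$$
\Ent_\mu(e^g)=\int e^g\log\frac{e^g}{\int e^gd\mu}\,d\mu
$$
by an energy $\int H(\nabla g)e^gd\mu$, where $H$ reflects the tails of $\mu$. We call \emph{potential} a lower semicontinuous convex function $\Phi:\R^n\to[0,+\infty]$ with $\inf\Phi=0$ and $0<\int e^{-\Phi}dx<\infty$. We write $\mu_\Phi$ for the probability measure proportional to $e^{-\Phi}dx$, and $\Phi^*$ for the Legendre transform of $\Phi$. Test functions $g$ are always Lipschitz, with $e^g$ integrable.

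Our starting point is the following pair of results.
\begin{itemize}
\item (\cite{GGM05,GGM07}) On the line, let $\Phi$ be smooth and even, with $(1+\e)\Phi\le x\Phi'\le(2-\e)\Phi$ at infinity. Then $\mu_\Phi$ satisfies a modified inequality in which $H(y)$ is a multiple of $y^2$ for small $y$ and of $\Phi^*(By)$ for large $y$.
\item (Theorem~4.1 of \cite{Gen05}, see also \cite{Gen08}) On $\R^n$, let $\Phi$ be even, $\mathcal C^1$, strictly convex and superlinear, with $x\cdot\nabla\Phi\le(A+1)\Phi$ and a regularity condition on the dilates of $\Phi^*$. Then there are $C_1,C_2$ such that
\begin{equation}\label{gentil}
\Ent_{\mu_\Phi}(e^g)\le C_1\int\Phi^*(C_2\nabla g)e^gd\mu_\Phi
\quad\text{whenever}\quad\int e^gd\mu_\Phi=1,\quad\Ent_{\mu_\Phi}(e^g)\ge1 .
\end{equation}
\end{itemize}
Gentil derives \eqref{gentil} from the Pr\'ekopa-Leindler inequality, as a partial extension of the first result. Small entropies are excluded, and the constants depend on $\Phi$.

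To include small entropies one needs in general a quadratic term. We use the covariance form $\Sigma_\Phi(y)=\Var_{\mu_\Phi}(x\cdot y)$. Small linear test functions show that no quadratic form below $\Sigma_\Phi/2$ can describe $H$ at the origin, and this choice makes the inequality invariant under linear maps. We set
$$
H_\Phi=\Phi^*_++\Sigma_\Phi,\qquad \Phi^*_+=\max(\Phi^*,0).
$$
Note that $\Phi^*_+=\Phi^*$ when $\Phi(0)=0$. For $p\ge1$, let $\cC_1(n,p)$ be the class of potentials on $\R^n$ such that $\mu_\Phi$ has barycenter $0$ and, if $p>1$,
\begin{equation}\label{growth}
\Phi(\lambda x)\le\lambda^p\Phi(x)\qquad(x\in\R^n,\ 0<\lambda\le1).
\end{equation}
For smooth $\Phi$ this reads $p\Phi\le x\cdot\nabla\Phi$, the left half of the hypothesis used on the line. For $p=1$ there is no growth condition. Let $\cC_2(n,p)$ be the subclass of even potentials.

We prove that, for fixed $p\ge1$ and $\kappa\in\{1,2\}$, the best constant in
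\begin{equation}\label{ggm}
\Ent_{\mu_\Phi}(e^g)\le\int H_\Phi(c\nabla g)e^gd\mu_\Phi,\qquad\Phi\in\cC_\kappa(n,p),
\end{equation}
satisfies
$$
c\sim\Big(\frac n{\kappa p}\Big)^{1/(p+2)}\qquad(n\to\infty).
$$
This follows from a family of inequalities which trades one part of the energy against the other. If $B\to\infty$ and $B=o(n/\log n)$, then uniformly on $\cC_\kappa(n,p)$,
\begin{equation}\label{family}
\Ent_{\mu_\Phi}(e^g)\le\frac{1+o(1)}B\int\Big\{\Phi^*_+(B\nabla g)+\frac n{\kappa p}\Sigma_\Phi(\nabla g)\Big\}e^gd\mu_\Phi .
\end{equation}
We construct examples showing that neither coefficient can be lowered while the other is kept. For $\kappa=2$ and $p>1$ these examples are $p$-homogeneous, comparable to $|x|^p$, and satisfy all the hypotheses of Gentil's theorem. So those hypotheses do not lead to a better uniform constant.

\medskip

On the line, modified inequalities are studied further in \cite{BR08}. On $\R^n$ they hold with dimension-free constants under uniform convexity \cite{BL00,CGH04}, and with constants depending on the measure under integrability conditions \cite{Kol07,BaK08}. We know of no earlier sharp estimate of the dependence on $n$ in \eqref{gentil} or \eqref{ggm}. The conjecture of Lata\l a and Wojtaszczyk \cite{LW08} predicts dimension-free concentration governed by the Laplace transform of $\mu_\Phi$. Here the energy is computed from the potential and the covariance only, and the loss is polynomial.

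The proof borrows several ideas: the transport arguments of \cite{Kno57,CE02} and the transportation inequality of \cite{BL00}, Eldan's stochastic localization \cite{Eld13} with the Gaussian comparison of \cite{EL14,BiK25}, and Klartag's needle proof \cite{Kla17} of E.~Milman's passage from concentration to isoperimetry \cite{Mil10}. Its main step is to couple two measures after adding Gaussian noise, so that the displacement splits into a part controlled by $\Phi$ and a small Euclidean remainder.

\medskip

Section~\ref{s2} has two parts. The first proves \eqref{family}, and the second constructs the examples and shows that \eqref{family} is optimal. In Section~\ref{s3} we deduce the best constant in \eqref{ggm}. In Section~\ref{s4} we return to \eqref{gentil} and show that, with $C_1=1$, the best $C_2$ on $\cC_2(n,p)$ has order $n^{1/p}$.

\section{Logarithmic Sobolev inequality for all entropies}\label{s2}

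\subsection{The main theorem}

\begin{theorem}\label{main}
For every $\e\in(0,1)$ there is $C_\e$ with the following property. Let $n\ge1$, $p\ge1$, $\kappa\in\{1,2\}$, $\Phi\in\cC_\kappa(n,p)$ and $B\ge C_\e$. Then for every test function $g$,
\begin{equation}\label{eq-main}
\Ent_{\mu_\Phi}(e^g)\le\int\Big\{\frac{1+\e}B\Big(\Phi^*_+(B\nabla g)+\frac n{\kappa p}\Sigma_\Phi(\nabla g)\Big)+C_\e\log(en)\,\Sigma_\Phi(\nabla g)\Big\}e^gd\mu_\Phi .
\end{equation}
\end{theorem}

We write $\mu=\mu_\Phi$, $N=n/p$ and $\ell=\log(en)$. The letter $C$ denotes universal constants, and $C_\delta$ constants depending only on $\delta$. The norm $|\cdot|$ is Euclidean, also for tensors, and $\|\cdot\|$ is the operator norm. A measure is isotropic if it is centered with covariance $\Id$. We use the Kannan-Lov\'asz-Simonovits inequality, recently proved (\cite[Theorem~1.1]{BKL26}, see also \cite{BKa26} and the references there): every log-concave probability measure $\pi$ satisfies
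\begin{equation}\label{kls}
\Var_\pi(u)\le C\,\|\mathrm{Cov}(\pi)\|\int|\nabla u|^2d\pi .
\end{equation}
The asymptotic results need less than this, see Remark~\ref{rem}.

The growth condition enters the proof only through
\begin{equation}\label{expo}
\int e^{\delta\Phi}d\mu\le(1-\delta)^{-N}\le e^{\delta N/(1-\delta)},\qquad0<\delta<1.
\end{equation}
To see it, let $x_0$ be a minimum point of $\Phi$, with $x_0=0$ if $p>1$, and let $\lambda^p=1-\delta$. Then integrate the inequality $e^{-(1-\delta)\Phi(x)}\le e^{-\Phi(x_0+\lambda(x-x_0))}$.

Let $T>0$, let $Y$ have law $\mu$ and let $G$ be an independent standard Gaussian vector. Denote by $\nu=e^{-V}dz$ the law of $Y+\sqrt TG$, by $\mu_z$ the law of $Y$ given $Y+\sqrt TG=z$, and by $a(z)$ the barycenter of $\mu_z$. The measures $\mu_z$ are log-concave, and $V$ is convex by the Pr\'ekopa-Leindler inequality. Put $D(z,z')=V(z)-V(z')-\nabla V(z')\cdot(z-z')$. A direct computation gives
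\begin{equation}\label{breg}
a(z)=z-T\nabla V(z),\qquad D(z+d,z)=\frac{|d|^2}{2T}-\log\int e^{d\cdot(x-a(z))/T}d\mu_z(x)\le\frac{|d|^2}{2T}.
\end{equation}

\begin{lemma}\label{coupling}
Let $F$ be a bounded probability density with respect to $\mu$, and let $t=\Ent_\mu(F)$. There are random vectors $X,Z,Y,Z'$ such that $X$ has law $F\mu$, $Y$ has law $\mu$, the vectors $Z-X$ and $Z'-Y$ have law $\mathcal N(0,T\,\Id)$ and are independent of $X$ and of $Y$ respectively, and
\begin{gather}
\E|(X-Y)-(Z-Z')|^2\le2Tt,\qquad \E D(Z,Z')\le t,\label{c1}\\
\E|(X-Y)-(a(Z)-a(Z'))|^2\le8Tt.\label{c2}
\end{gather}
If $\log F$ is Lipschitz, then also
\begin{equation}\label{c3}
t\le\E\big[\nabla\log F(X)\cdot(X-Y)\big].
\end{equation}
\end{lemma}

\begin{proof}
Take the Knothe coupling of $W_1=(Z,X)$ and $W_0=(Z',Y)$ in $\R^{2n}$, with the $z$-coordinates first. Thus both vectors are increasing triangular functions of the same uniform point of $(0,1)^{2n}$. So is $W_s=(Z_s,X_s)=sW_1+(1-s)W_0$. By the chain rule, the differential entropy of $W_s$ is $\sum_{i\le2n}\E\log\partial_iW_s^i$, and that of $Z_s$ is the same sum over $i\le n$. Both are therefore concave in $s$. They are finite at $s=0$ and $s=1$, where the densities are bounded and have second moments.

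The law of $W_0$ has density proportional to $\exp(-\Phi(x)-|z-x|^2/(2T))$. Writing $\mathrm{KL}$ for relative entropy, we have $\mathrm{KL}(W_1|W_0)=t$, and the convexity of $\Phi$ gives
\begin{equation}\label{conv}
0\le\mathrm{KL}(W_s|W_0)\le st-\frac{s(1-s)}{2T}\,\E|(X-Y)-(Z-Z')|^2 .
\end{equation}
In the same way, since $\mathrm{KL}(Z|Z')\le t$,
$$
0\le\mathrm{KL}(Z_s|Z')\le st-\E\big[sV(Z)+(1-s)V(Z')-V(Z_s)\big].
$$
Divide by $s$ and let $s\to0$. With Fatou's lemma we get \eqref{c1}.

The function $V$ is convex and its gradient is $1/T$-Lipschitz, so $T^2|\nabla V(z)-\nabla V(z')|^2\le2TD(z,z')$. Hence \eqref{c2} follows from \eqref{breg} and \eqref{c1}.

Finally, $\E\log F(X_s)\le\mathrm{KL}(X_s|Y)\le st$ by the variational formula for entropy and \eqref{conv}. There is equality at $s=1$, and the left derivative at this point gives \eqref{c3}.
\end{proof}

The next lemma says that a typical $\mu_z$ is close to $\mu$ up to order three, and that its barycenter can be reflected. Part (ii) adapts an argument of \cite{EL14,BiK25}.

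\begin{lemma}\label{local}
Let $\mu$ be isotropic, $\delta\in(0,1/2)$ and $T\ge C_\delta\ell$, and let $Z'$ have law $\nu$.
\begin{enumerate}
\item[(i)] Outside an event of probability at most $\delta^2n^{-2}$, for all unit vectors $v$, the variance and the third central moment of $v\cdot x$ under $\mu_{Z'}$ differ by at most $\delta$ from those under $\mu$.
\item[(ii)] If $K$ is closed and convex, $0\in K$ and $\mu(K)\ge1-n^{-2}$, then $\E\dist(-a(Z'),\delta K)^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\pi_s)_{s\ge0}$ be the stochastic localization of $\mu$, that is, the conditional law of $Y$ given $sY+\widetilde W_s$, where $\widetilde W$ is an independent Brownian motion (see \cite[Section~2]{BiK25}). Then $\pi_{1/T}$ has the law of $\mu_{Z'}$. Let $a_s$, $A_s$, $Q_3$, $Q_4$ be the first four cumulant tensors of $\pi_s$. There is a Brownian motion $W$ such that $d\int\varphi\,d\pi_s=\int\varphi(x)(x-a_s)d\pi_s\cdot dW$ for all polynomials $\varphi$. It\^o's formula gives
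\begin{gather*}
da_s=A_s\,dW,\qquad dA_s=Q_3(\cdot,\cdot,dW)-A_s^2\,ds,\\
dQ_3(v,v,v)=Q_4(v,v,v,dW)-3Q_3(v,v,A_sv)\,ds .
\end{gather*}
Let $\sigma$ be the first time at which $\|A_s-\Id\|=\delta$. For $s\le\sigma$, let $x$ have law $\pi_s$ translated by $-a_s$. By \eqref{kls}, $\Var(x\cdot Sx)\le C|S|^2$ for symmetric matrices $S$. For a symmetric $3$-tensor $R$ with slices $R_j$, put $P(x)=R(x,x,x)-3\sum_jx_j\tr(R_jA_s)$. Then $\partial_jP=3(x\cdot R_jx-\tr(R_jA_s))$, so a second use of \eqref{kls} gives $\Var(P)\le C|R|^2$. Now, for symmetric $S,S'$,
\begin{gather*}
Q_3(v,S)=\mathrm{Cov}(v\cdot x,x\cdot Sx),\qquad Q_4(v,R)=\mathrm{Cov}(v\cdot x,P),\\
Q_4(S,S')=\mathrm{Cov}(x\cdot Sx,x\cdot S'x)-2\tr(SA_sS'A_s).
\end{gather*}
Therefore these three bilinear forms have norm at most $C$.

Regard $A_s$ as an $n\times n$ matrix and $Q_3$ as an $n\times n^2$ matrix. We have shown that their martingale parts, stopped at $\sigma$, have the form $M_s=\int_0^s\sum_iH_i\,dW^i$ with $\|\sum H_iH_i^\top\|$ and $\|\sum H_i^\top H_i\|$ at most a universal constant $C_0$. For such a martingale of size $d_1\times d_2$,
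$$
\Pb\Big(\sup_{s\le\tau}\|M_s\|\ge r\Big)\le(d_1+d_2)e^{-r^2/(2C_0\tau)} .
$$
This standard bound holds because $e^{-\lambda^2C_0s/2}\tr\exp(\lambda\widehat M_s)$ is a supermartingale, where $\widehat M$ is the symmetric matrix with off-diagonal blocks $M$ and $M^\top$.

Choose $\tau=1/(C'_\delta\ell)\le1$ with $C'_\delta$ large. Outside an event $\mathcal E$ of probability at most $\delta^2n^{-2}$, both martingales stay below $\delta/3$ on $[0,\tau]$. Up to time $\min(\tau,\sigma)$, the drifts of $A_s$ and of $Q_3(v,v,v)$ contribute at most $C\tau\le\delta/3$. So $\sigma>\tau$ outside $\mathcal E$, and (i) holds for $T\ge1/\tau$.

For (ii), truncate the eigenvalues of $A_s$ to $[1/2,2]$, call the result $\tilde A_s$, and set $\tilde a_s=\int_0^s\tilde A\,dW$. Outside $\mathcal E$ we have $\tilde a=a$ on $[0,\tau]$. For every convex $\varphi$ of polynomial growth,
$$
\E\varphi(W_s/2)\le\E\varphi(\pm\tilde a_s)\le\E\varphi(2W_s).
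$$
This follows from It\^o's formula applied to the heat extension of $\varphi$, see \cite[Corollary~3.3]{BiK25}. In particular $\E|\tilde a_s|^4\le Cn^2$ for $s\le1$. Also $\E|a_s|^4\le\E|Y|^4\le Cn^2$. Hence $\mathcal E$ contributes at most $C$ to $\E|\tilde a_s|^2$ and to $\E|a_s|^2$.

Take $\varphi(x)=\dist(x,K)^2\le|x|^2$. By Jensen's inequality,
$$
\E\varphi(\tilde a_\tau)\le\E\varphi(a_\tau)+C\le\E\varphi(Y)+C\le\big(\mu(K^c)\,\E|Y|^4\big)^{1/2}+C\le C .
$$
If $s=1/T\le\delta^2\tau/16$, then
$$
\E\varphi(-\tilde a_s/\delta)\le\E\varphi(2W_s/\delta)\le\E\varphi(W_\tau/2)\le\E\varphi(\tilde a_\tau)\le C.
$$
Multiply by $\delta^2$ and replace $\tilde a_s$ by $a_s$, at a further cost $C$. This is (ii).
\end{proof}

The parameter $\kappa$ comes from the following fact on the line. The sign-counting argument is classical, see for instance \cite{Eit21}.

\begin{lemma}\label{line}
Let $\kappa\in\{1,2\}$ and $0<\lambda<\sqrt\kappa$. There are $\delta>0$ and $M<\infty$ such that $\log\E e^{\lambda\xi}\le M$ for every centered log-concave variable $\xi$ with $|\E\xi^2-1|\le\delta$ and, if $\kappa=2$, $|\E\xi^3|\le\delta$.
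\end{lemma}

\begin{proof}
First let $\xi$ satisfy the conditions with $\delta=0$. Let $f$ be its density and $b=-\lim_{x\to+\infty}x^{-1}\log f(x)$. We claim that $b\ge\sqrt\kappa$, and we may assume $b<\infty$. The function $f(x)e^{bx}$ is nondecreasing, so $f+f'/b$ is a probability measure. Hence $\xi$ has the law of $\xi'+E_1/b$, with $E_1$ standard exponential and independent of $\xi'$. This gives $b\ge1$, and $b=1$ forces $\E\xi^3=2$.

If $\kappa=2$ we therefore have $b>1$. Define $b_0>0$ by $b^{-2}+b_0^{-2}=1$, and let $f_0$ be the density of $(E_1-1)/b-(E_2-1)/b_0$, where $E_2$ is an independent copy of $E_1$. The ratio $f/f_0$ is log-concave to the left of the mode of $f_0$ and nondecreasing to its right. So the signs of $f-f_0$ form a subsequence of $-,+,-,+$. Moreover $f-f_0$ is orthogonal to polynomials of degree at most two. If it changes sign at most twice, it must vanish. Otherwise it has the sign of a monic cubic polynomial. In both cases $0=\E\xi^3\ge\int x^3f_0=2(b^{-3}-b_0^{-3})$. Thus $b\ge b_0$, that is $b\ge\sqrt2$.

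If the lemma were false, there would be variables $\xi_j$ satisfying the conditions with $\delta=1/j$ and such that $\E e^{\lambda\xi_j}\to\infty$. They have uniformly exponential tails, so a subsequence converges, in law and with all moments, to a variable $\xi$ as above. Fix $\lambda'\in(\lambda,\sqrt\kappa)$. By the claim there is $x_1>0$ with $\Pb(\xi\ge x_1)<e^{-\lambda'x_1}\Pb(\xi\ge0)$. The same holds for $\xi_j$ with $j$ large. Tails are log-concave, so $\Pb(\xi_j\ge x)\le e^{-\lambda'x}$ for $x\ge x_1$. This is a contradiction.
\end{proof}

The last lemma is an isoperimetric tool, in which we need the precise value of the constant.

\begin{lemma}\label{small}
Let $\mu$ be isotropic, and even if $\kappa=2$. For $\eta\in(0,1)$ there is $L=C_\eta\ell$ such that every bounded Lipschitz $h\ge0$ with $\mu(h>0)\le e^{-L}$ satisfies
$$
(1-\eta)\sqrt\kappa\int h\,d\mu\le\int|\nabla h|\,d\mu .
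$$
\end{lemma}

\begin{proof}
It suffices to obtain $1-C\eta$ in place of $1-\eta$, for small $\eta$. The laws of $(Y+sG)/\sqrt{1+s^2}$ satisfy the same hypotheses and tend to $\mu$ in total variation as $s\to0$. So, at the price of adding $1$ to $L$, we may assume that $\mu$ has a smooth positive density.

Put $\lambda=(1-\eta)\sqrt\kappa$ and $\lambda'=(1-\eta/2)\sqrt\kappa$. Let $\delta\le\eta$ and $M$ be given by Lemma~\ref{line} for $\lambda'$. Take $T=C_\eta\ell$ so large that Lemma~\ref{local} applies and $T\ge2M/(\lambda'-\lambda)^2$. Suppose that $\mu_z$ satisfies the conclusion of Lemma~\ref{local}(i), and let $v$ be a unit vector. By \eqref{breg}, the nonnegative convex function $r\mapsto D(z+rv,z)$ is at most $\lambda^2T/2$ at $\lambda T$ and at least $\lambda'^2T/2-M$ at $\lambda'T$. Its mean slope between these points is at least $\lambda$. Therefore
\begin{equation}\label{linear}
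|d|\le\lambda^{-1}D(z+d,z)+2T\qquad\text{for all }d\in\R^n.
\end{equation}

Let $u$ be $1$-Lipschitz with mean zero, and suppose $\mu(u\ge r)=e^{-t}>0$. Apply Lemma~\ref{coupling} with $F=e^t1_{\{u\ge r\}}$. The coordinates have exponential tails under $\mu$, so $\E|X-Y|^2\le Cn(1+t)^2$. We use this bound on the exceptional event of Lemma~\ref{local}(i), and \eqref{c1} and \eqref{linear} outside it. We get
$$
r\le\E|X-Y|\le\frac t\lambda+2T+\sqrt{2Tt}+C\delta(1+t)\le\frac{1+C\eta}{\sqrt\kappa}\,t+C_\eta\ell=:r(t).
$$
Hence $\mu(|u|>r(s))\le2e^{-s}$ for all $s\ge0$.

Now let $A$ be a Borel set with $\mu(A)=e^{-t}<1/2$. By \cite[Theorems~1.2 and~1.5]{Kla17}, applied to $1_A-\mu(A)$, there are a $1$-Lipschitz function $u$ and a representation of $\mu$ as a mixture of probability measures $\mu_\omega$ with the following properties. Each $\mu_\omega$ has a log-concave density on an interval of a line, $u$ is an arclength parameter on this interval, and $\mu_\omega(A)=e^{-t}$. (For $n=1$ take $u(x)=x$ and $\mu_\omega=\mu$.) We may assume that $u$ has mean zero.

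Put $r_0=r(\log(4/\eta))$ and $r_1=r(t+\log(2/\eta))$. By Markov's inequality, with probability at least $1-2\eta$,
$$
\mu_\omega(|u|>r_0)<1/2\qquad\text{and}\qquad\mu_\omega(|u|>r_1)<e^{-t}.
$$
For such $\omega$, the two points which cut off tails of mass $e^{-t}$ are within $r_0+r_1$ of the median. Minus the logarithm of each tail is convex, so the density at both points is at least $e^{-t}(t-\log2)/(r_0+r_1)$. For a log-concave measure on the line, a half-line minimizes the boundary measure among sets of given mass \cite{Bob96}. By Fatou's lemma the boundary measure of $A$ satisfies
$$
\mu^+(A)\ge(1-2\eta)\,\frac{t-\log2}{r_0+r_1}\,\mu(A)\ge(1-C\eta)\sqrt\kappa\,\mu(A)
$$
as soon as $t\ge C_\eta\ell$. The co-area inequality $\int|\nabla h|d\mu\ge\int_0^\infty\mu^+(h>s)ds$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By linear invariance we assume that $\mu$ is isotropic. The integrand in \eqref{eq-main} is nonnegative and vanishes where $\nabla g=0$. By truncation and Fatou's lemma we may therefore assume that $g$ is bounded. Put $f=e^g$, normalize $\int fd\mu=1$, and set
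$$
I=\int|\nabla g|^2f\,d\mu,\qquad J=\frac1B\int\Phi^*_+(B\nabla g)f\,d\mu,\qquad\beta(m)=\int_{\{f>m\}}f\,d\mu .
$$
Fix a small $\delta>0$ and let $B\ge\delta^{-2}$.

\smallskip
\emph{Small values of $f$.} Let $L$ be given by Lemma~\ref{small} for $\eta=\delta$. The function $h_0=(\sqrt f-e^{L/2})_+^2$ satisfies $\mu(h_0>0)\le e^{-L}$ and $|\nabla h_0|=\sqrt{h_0f}\,|\nabla g|$. The lemma and the Cauchy-Schwarz inequality give $(1-\delta)^2\kappa\int h_0d\mu\le I$. Put $m_0=e^L/\delta^2$. On $\{f>m_0\}$ we have $h_0\ge(1-\delta)^2f$, so
\begin{equation}\label{mass}
\beta(m_0)\le(1-\delta)^{-4}I/\kappa .
\end{equation}
For $x>0$ we have $x\log\min(x,m_0)-x+1\le C(\log m_0)(\sqrt x-1)^2$. Also $\int(\sqrt f-1)^2d\mu\le2\Var_\mu(\sqrt f)\le CI$ by \eqref{kls}. Hence
\begin{equation}\label{low}
\Ent_\mu(f)\le C_\delta\ell I+\int f\log_+(f/m_0)\,d\mu .
\end{equation}
Let $m_j=4^jm_0$, and let $j$ be the first index with $\beta(m_{j+1})\ge\beta(m_j)/2$. It exists because $f$ is bounded. Write $m=m_j$ and $\beta=\beta(m)\le\beta(m_0)$. Since $\sum_{i<j}\beta(m_i)\le2\beta(m_0)$, replacing $m_0$ by $m$ in \eqref{low} costs at most $3\beta(m_0)$. By \eqref{mass},
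\begin{equation}\label{low2}
\Ent_\mu(f)\le C_\delta\ell I+\int f\log_+(f/m)\,d\mu .
\end{equation}
If $\beta=0$ we are done, so assume $\beta>0$.

\smallskip
\emph{The truncated density.} Set
$$
\chi=\big(1-\sqrt{m/f}\big)_+,\quad h=\chi^2f+\beta,\quad\alpha=\int h\,d\mu,\quad F=h/\alpha,\quad\Gamma=\int h\log_+F\,d\mu,
$$
and $t=\Ent_\mu(F)$. Then $F$ is bounded, $\log F$ is Lipschitz and $\nabla h=\chi f\nabla g$. We have $\beta\le\alpha\le2\beta$ and $\alpha t\le\Gamma\le\alpha t+2\beta$. We claim that
\begin{equation}\label{gamma}
\int f\log_+(f/m)\,d\mu\le\Gamma+4\beta,\qquad\int_{\{f>m\}}f\log_+F\,d\mu\le8\Gamma .
\end{equation}
Indeed, $\psi(r)=r^2\log r^2$ satisfies $\psi'(r)\le4r^2$. On $\{f>m\}$, with $r=\sqrt{f/m}$, this gives
$$
f\log(f/m)=m\psi(r)\le m\psi(r-1)+4f=\chi^2f\log(\chi^2f/m)+4f\le h\log_+F+4f,
$$
because $\alpha\le2\le m$. This is the first bound. For the second, $f\le4h$ on $\{f>4m\}$, so this set contributes at most $4\Gamma$. It carries at least half of the mass $\beta$, and $F$ is a nondecreasing function of $f$. So $\{m<f\le4m\}$ contributes no more.

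\smallskip
\emph{Large values of $f$.} Apply Lemma~\ref{coupling} to $F$, with $T=C_\delta\ell\ge1$ as in Lemma~\ref{local}. Put $w=(\alpha\chi f/h)(X)$. Since $\chi\le1$ and $\chi^2f\le h$, every $\varphi\ge0$ satisfies
\begin{equation}\label{weight}
\E[w\varphi(X)]\le\int_{\{f>m\}}\varphi f\,d\mu,\qquad\E[w^2\varphi(X)]\le\alpha\int_{\{f>m\}}\varphi f\,d\mu .
\end{equation}
Inequality \eqref{c3} reads $\alpha t\le\E[w\nabla g(X)\cdot(X-Y)]$.

Let $N'=N/(1-\delta)+2\ell/\delta$ and $K=\{\Phi\le N'\}$. By \eqref{expo}, $\mu(K^c)\le n^{-2}$. Since $\mu$ is centered, $\Phi(0)\le\int\Phi d\mu\le N'$, so $0\in K$. By \eqref{c2} and Lemma~\ref{local}(ii) we can write
$$
X-Y=a(Z)+\delta\zeta+R,\qquad\zeta\in K,\qquad\E|R|^2\le CT(t+1).
$$
We apply Young's inequality to the first two terms and the Cauchy-Schwarz inequality to the third. With \eqref{weight} we get
\begin{equation}\label{young}
\alpha t\le(1+\delta)J+\frac{\E[w\Phi(a(Z))]+\delta N'\beta}B+\sqrt{CT\alpha(t+1)I}.
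\end{equation}
Define $\xi$ by $\delta\Phi(a(Z))=\delta N/(1-\delta)+\log F(X)+\xi$. By Jensen's inequality,
$$
\E\Big[\frac{e^{\delta\Phi(a(Z))}}{F(X)}\Big]=\int e^{\delta\Phi(a(z))}d\nu(z)\le\int e^{\delta\Phi}d\mu .
$$
Thus \eqref{expo} gives $\E\xi_+^2\le\E e^\xi\le1$. By \eqref{gamma} and \eqref{weight},
$$
\E[w\Phi(a(Z))]\le N'\beta+(8\Gamma+2\beta)/\delta .
$$
We insert this in \eqref{young} and use $1/(\delta B)\le\delta$ and $\alpha(t+1)\le\Gamma+2\beta$. We obtain
$$
\Gamma-2\beta\le(1+\delta)\Big(J+\frac{N'\beta}B\Big)+C\delta(\Gamma+\beta)+\frac{CT}\delta I .
$$
Since $\Gamma$ is finite, for small $\delta$ this yields $\Gamma\le(1+C\delta)(J+N\beta/B)+C_\delta\ell(\beta+I)$. Together with \eqref{mass}, \eqref{low2} and \eqref{gamma},
$$
\Ent_\mu(f)\le(1+C\delta)\Big(J+\frac{N}{\kappa B}I\Big)+C_\delta\ell I .
$$
It remains to take $\delta$ to be a small multiple of $\e$.
\end{proof}

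\subsection{Remarks and examples}

The examples have a marginal which is almost exactly exponential and then stops abruptly, at probability about $e^{-k}$. A tilt of bounded quadratic energy carries the mass to the end of this marginal and produces entropy $k$.

\begin{lemma}\label{example}
Fix $p\ge1$ and $\kappa\in\{1,2\}$, and let $k=k_n\to\infty$ with $k/n\to0$. For large $n$ there are positively $p$-homogeneous potentials $\Phi_n\in\cC_\kappa(n,p)$ and test functions $g_n(x)=\theta_nx_1$ such that
$$
\theta_n\sim\frac k{n^{1/p}},\qquad\Sigma_{\Phi_n}(\nabla g_n)\to\kappa,\qquad\frac{\Ent_{\mu_{\Phi_n}}(e^{g_n})}{\int e^{g_n}d\mu_{\Phi_n}}\ge(1-o(1))k .
$$
If $p>1$, then $\Phi_n^*(se_1)=s^q/q$ for $s\ge0$, where $1/p+1/q=1$, and $\Phi_n$ can be taken $\mathcal C^1$ and strictly convex. If $p=1$, then $\Phi_n^*(se_1)=0$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
Consider the convex bodies of $\R\times\R^{n-1}$
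$$
K_1=\Big\{(s,y):-s_0\le s\le1,\ |y|\le1-\frac{ks}n\Big\},\qquad
K_2=\Big\{(s,y):|s|\le1,\ |y|\le1-\frac{k|s|}n\Big\},
$$
where $s_0>0$ is chosen so that $K_1$ has barycenter $0$. Let $\Phi_n(x)=\|x\|_{K_\kappa}^p/p$, where $\|\cdot\|_{K_\kappa}$ is the gauge. The support function of $K_\kappa$ equals $1$ at $e_1$, which gives the values of $\Phi_n^*$.

Let $U$ be uniform on $K_\kappa$. If $\kappa=2$, the density of $kU_1$ is proportional to $(1-|u|/n)^{n-1}$ on $[-k,k]$. If $\kappa=1$, it is proportional to $(1-u/n)^{n-1}$ on $[-ks_0,k]$. In that case $ks_0\to1$, because $\int_{-s}^\infty ue^{-u}du=(1-s)e^s$. Dominated convergence and direct integration give
$$
\E(kU_1)^2\to\kappa,\qquad\log\Pb(U_1\ge s)=-k(s+o(1))\quad(0\le s<1).
$$
The measure $\mu=\mu_{\Phi_n}$ is the law of $RU$, where $R$ is independent of $U$ and $R^p/p$ has the Gamma law of parameter $1+n/p$. In particular $\mu$ is centered. Put $r=n^{1/p}$. Then $\E R^2\sim r^2$, and for each $\eta>0$ the probability that $|R/r-1|>\eta$ is exponentially small in $n$. Since $k=o(n)$,
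\begin{equation}\label{ld}
\Sigma_{\Phi_n}(e_1)\sim\frac{\kappa r^2}{k^2},\qquad\log\mu(x_1\ge sr)=-k(s+o(1))\quad(0\le s<1).
\end{equation}

Fix $\eta\in(0,1)$ and take $g=\theta x_1$ with $\theta=(1+\eta)k/r$. Then $e^g$ is integrable for large $n$; when $p=1$ this is because $\theta<1$. Let $A=\{x_1\ge(1-\eta)r\}$. Using \eqref{ld} with $s$ close to $1$, and then on a fine finite partition of $[0,1-\eta]$, we find
$$
\int e^gd\mu\ge e^{k(\eta-o(1))},\qquad\int_{A^c}e^gd\mu\le e^{k(\eta(1-\eta)+o(1))} .
$$
So the probability measure $\rho$ proportional to $e^g\mu$ satisfies $\rho(A)\to1$. Hence
$$
\mathrm{KL}(\rho|\mu)\ge\rho(A)\log\frac1{\mu(A)}-\log2\ge(1-\eta-o(1))k .
$$
We conclude by letting $\eta$ tend to $0$ slowly with $n$.

For fixed $n$ and $p>1$, all these quantities depend continuously on the body. We may thus replace $K_\kappa$ by a nearby smooth and strictly convex body, centered (symmetric if $\kappa=2$) and with support function $1$ at $e_1$.
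\end{proof}

For $\kappa=2$ the gauge lies between $|x|/2$ and $2|x|$. If also $p>1$, then $x\cdot\nabla\Phi_n=p\Phi_n$ and $\Phi_n^*$ is $q$-homogeneous. So the hypotheses of \cite[Theorem~4.1]{Gen05} hold, uniformly in $n$.

The next theorem describes, up to its boundary, the set of coefficients that can be used in \eqref{family}. We shall use the dual form of \eqref{growth}: for $p>1$,
\begin{equation}\label{dual}
\Phi^*(uy)\le u^q\Phi^*(y)\qquad(u\ge1).
\end{equation}

\begin{theorem}\label{optimal}
Fix $p\ge1$, $\kappa\in\{1,2\}$ and $A_1,A_2>0$. Let $B=B_n\to\infty$ with $B=o(n/\log n)$. Consider the statement that, for all $\Phi\in\cC_\kappa(n,p)$ and all test functions $g$,
\begin{equation}\label{coef}
\Ent_{\mu_\Phi}(e^g)\le\frac1B\int\Big\{A_1\Phi^*_+(B\nabla g)+A_2\frac n{\kappa p}\Sigma_\Phi(\nabla g)\Big\}e^gd\mu_\Phi .
\end{equation}
If $A_1<1$ or $A_1^{p-1}A_2<1$, it is false for all large $n$. If $A_1>1$ and $A_1^{p-1}A_2>1$, it is true for all large $n$.
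\end{theorem}

\begin{proof}
Suppose that \eqref{coef} holds for infinitely many $n$. Let $p'>p$ have conjugate exponent $q'$, and note that $\cC_\kappa(n,p')\subset\cC_\kappa(n,p)$. Apply Lemma~\ref{example} with $p'$ and $k=un/B$, where $u>0$ is fixed. Dividing by $n/B$ and passing to the limit, we get
$$
u\le A_1\frac{u^{q'}}{q'}+\frac{A_2}p .
$$
The choice $u=A_1^{1-p'}$ gives $A_1^{p'-1}A_2\ge p/p'$. Letting $p'\to\infty$ we get $A_1\ge1$, and letting $p'\to p$ we get $A_1^{p-1}A_2\ge1$.

Conversely, the logarithmic term in \eqref{eq-main} is $o(n/B)$. For $p=1$ the claim is then Theorem~\ref{main}. For $p>1$, choose $\e$ small and $u\ge1$ with $(1+\e)u^{q-1}=A_1$. Apply Theorem~\ref{main} with $uB$ and use \eqref{dual}. The second coefficient becomes $(1+\e)^pA_1^{1-p}+o(1)$, which is less than $A_2$.
\end{proof}

\begin{remark}\label{rem}
One may use, instead of \eqref{kls}, Klartag's earlier bound \cite{Kla23}, which has $C\ell$ in place of $C$. Then $C_0$ becomes $C\ell^2$ in the proof of Lemma~\ref{local}, the numbers $T$ and $L$ become $C_\delta\ell^3$, and \eqref{low} holds with $\ell^4$. We obtain \eqref{eq-main} with $\log^4(en)$ in place of $\log(en)$, and the results of Sections~\ref{s3} and~\ref{s4} are unchanged. We do not know whether the factor $\log(en)$ in \eqref{eq-main} is necessary.
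\end{remark}

\section{Application to the inequality of Gentil, Guillin and Miclo}\label{s3}

\begin{theorem}\label{best}
Let $c_\kappa(n,p)$ be the infimum of the $c>0$ for which \eqref{ggm} holds for all $\Phi\in\cC_\kappa(n,p)$ and all test functions. For fixed $p\ge1$ and $\kappa\in\{1,2\}$,
$$
c_\kappa(n,p)\sim\Big(\frac n{\kappa p}\Big)^{1/(p+2)}\qquad(n\to\infty).
$$
For $p>1$ the equivalent is the same if one only allows $p$-homogeneous, $\mathcal C^1$, strictly convex potentials.
\end{theorem}

\begin{proof}
The function $H_\Phi$ is convex, nonnegative and vanishes at $0$, so $H_\Phi(cy)$ is nondecreasing in $c$. Fix $\gamma>0$ and put $c=\gamma(n/(\kappa p))^{1/(p+2)}$.

Let $\gamma>1$, and choose $\e\in(0,1)$ with $(1+\e)^p<\gamma^{p+2}$. Apply Theorem~\ref{main} with $B=c^p/(1+\e)^{p-1}$. For large $n$ we have $(1+\e)B^{-1}\Phi^*_+(By)\le\Phi^*_+(cy)$. This is clear if $p=1$, and follows from \eqref{dual} with $u=B/c$ if $p>1$. The coefficient of $\Sigma_\Phi$ is
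$$
\frac{(1+\e)^p\,n}{\kappa pc^p}+C_\e\ell=\Big(\frac{(1+\e)^p}{\gamma^{p+2}}+o(1)\Big)c^2\le c^2 .
$$
So \eqref{ggm} holds for large $n$.

Let $\gamma<1$, and suppose that \eqref{ggm} holds for infinitely many $n$. If $p>1$, apply Lemma~\ref{example} with $k=n/c^p$. Then $\Phi_n^*(c\nabla g_n)\sim k/q$, and \eqref{ggm} gives $k/p\le(1+o(1))\kappa c^2$. This means $\gamma^{p+2}\ge1$. If $p=1$, take $k=\gamma n/c$. Then $c\theta_n\to\gamma$, so $\Phi_n^*(c\nabla g_n)=0$ for large $n$, and $k\le(1+o(1))\kappa c^2$. This means $\gamma\le\gamma^3$. Both conclusions are false.
\end{proof}

The examples in this proof have $k$ of order $n^{2/(p+2)}$. This explains the exponent. The quadratic term pays for entropies up to about $c^2$, the term $\Phi^*$ pays for those beyond about $n/c^p$, and the two ranges have to meet.

\section{Application to the inequality for large entropy}\label{s4}

We now remove the quadratic term. For even potentials, \eqref{gentil} holds without the other hypotheses of \cite{Gen05}, and the same examples give the order of its constant.

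\begin{theorem}\label{large}
Let $p\ge1$, $\Phi\in\cC_2(n,p)$ and $B\ge4$. Every test function with $\int e^gd\mu_\Phi=1$ and $\Ent_{\mu_\Phi}(e^g)\ge12n/(pB)$ satisfies
\begin{equation}\label{eq-large}
\Ent_{\mu_\Phi}(e^g)\le\frac8B\int\Phi^*(B\nabla g)e^gd\mu_\Phi .
\end{equation}
Moreover, let $d(n,p)$ be the infimum of the $C_2>0$ for which \eqref{gentil} holds on $\cC_2(n,p)$ with $C_1=1$. Then $d(n,p)\le12\,n^{1/p}$, and for fixed $p$,
$$
\liminf_{n\to\infty}\,n^{-1/p}d(n,p)>0 .
$$
\end{theorem}

\begin{proof}
Let $g$ be bounded and let $t=\Ent_\mu(e^g)$. By \eqref{c3}, Young's inequality and the evenness of $\Phi$,
$$
Bt\le2\int\Phi^*(B\nabla g)e^gd\mu+\E\Phi(X)+\E\Phi(Y).
$$
The variational formula for entropy and \eqref{expo} with $\delta=1/2$ give $\E\Phi(X)\le2t+2N\log2$ and $\E\Phi(Y)\le2N\log2$. Hence
$$
(B-2)t\le2\int\Phi^*(B\nabla g)e^gd\mu+3N .
$$
By truncation this holds for all normalized test functions. Since $B-2\ge B/2$ and $3N\le Bt/4$, we get \eqref{eq-large}.

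Take $B=12n$, so that the threshold is at most $1$. If $p=1$ this gives $d(n,1)\le12n$. If $p>1$, then \eqref{dual} gives $8B^{-1}\Phi^*(By)\le\Phi^*(cy)$ with $c=8^{1/q}B^{1/p}\le12n^{1/p}$.

Finally, suppose that constants $c_n=o(n^{1/p})$ are admissible along a subsequence. Choose $k\to\infty$ so slowly that $k/n\to0$ and $kc_n^p/n\to0$. After normalization, the functions of Lemma~\ref{example} have entropy at least $k/2\ge1$ for large $n$. If $p=1$ their energy is eventually $0$. If $p>1$ it is equivalent to $k(kc_n^p/n)^{q-1}/q=o(k)$. This contradicts \eqref{gentil}.
\end{proof}

\end{document}
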